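# No Finite Set of Quantum No-Signalling Correlations Is Universal, but PR Boxes and Entanglement Approximate All Those with Classical Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite-dimensional bipartite quantum no-signalling correlations can be assembled from others. The two parties cannot communicate, but they may use any finite amount of entanglement and any finite number of resource correlations, wired adaptively. For classical correlations, the Popescu–Rohrlich (PR) box is known to be a universal unit up to arbitrarily small error. We prove that no finite set of quantum no-signalling correlations has this property.

The obstruction has a sharp threshold. For every real $\mu\geq 3$ we exhibit a correlation of max-information $\log\mu$ that cannot be approximated by networks of correlations whose individual max-informations are at most some constant below $\log \mu$. Its only quantum wire is one input qubit. A quantum input is necessary: every bipartite no-signalling correlation with classical inputs and arbitrary mixed quantum outputs can be approximated by an adaptive protocol using PR boxes and entanglement.

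## I. Introduction

A resource is much easier to understand when it has a unit, a single object from which all others can be made. For classical no-signalling correlations the natural candidate is the PR box [2], which on input bits $x,y$ returns uniformly random bits $a,b$ with $a\oplus b=xy$. It generates all bipartite correlations with binary outputs [3, 4]. It does not generate every bipartite correlation exactly [5], but Forster and Wolf proved that it approximates every one to any accuracy [6].

Quantum no-signalling correlations are the bipartite quantum channels that cannot signal in either direction [7, 8]. Duan and Winter [1] showed that they support a tractable theory of zero-error communication and simulation. In that theory the whole class is free. Duan and Winter asked how much nonlocality such a correlation contains, and whether some universal correlations could replace the whole class in attaining the capacity. Behind both questions lies a structural one: *do quantum no-signalling correlations have a unit at all?*

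Three earlier works bear directly on it.

- Schmid *et al.* asked whether entanglement and classical no-signalling boxes generate all no-signalling channels [9, Open Question 2].
- Moreira Ferrera *et al.* showed that these resources generate the bipartite boxes with classical inputs and pure quantum outputs, and left mixed outputs open [10].
- The recent paper [11] exhibits no-signalling measurements that cannot be implemented by local measurements on finite-dimensional shared entanglement followed by a classical no-signalling box. This is the closest earlier result. There the resource is classical and acts after the quantum operations.

We allow the resources to be quantum themselves, to be interleaved with local quantum operations in any order, and to reach the target only in the limit. We prove that even then there is no unit.

To state the results we need two definitions. All systems are finite-dimensional. A *correlation* is a channel $\Pi:\mathcal L(A_iB_i)\to\mathcal L(A_oB_o)$ for which there are marginal channels $\mathcal A,\mathcal B$ with
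$$\operatorname{Tr}_{B_o}\circ\,\Pi=\mathcal A\otimes\operatorname{Tr}_{B_i},\qquad \operatorname{Tr}_{A_o}\circ\,\Pi=\operatorname{Tr}_{A_i}\otimes\,\mathcal B .$$
Its *index* is
$$\kappa(\Pi)=\min\{\kappa:\ \kappa\,\mathcal A\otimes\mathcal B-\Pi\text{ is completely positive}\}.$$
The index is finite, since a positive bipartite matrix is supported within the product of the supports of its marginals. Its logarithm is the max-relative entropy [12] between $\Pi$ and $\mathcal A\otimes \mathcal B$, which we call the max-information. The PR box has index 2.

Next, for $0<p\le\frac13$ put $p_1=p$, $p_2=p_3=\frac{1-p}2$, $c=\frac p{1-p}$, and
$$\tau_1=\sigma_z,\qquad \tau_{2,3}=-c\,\sigma_z\pm\sqrt{1-c^2}\,\sigma_x,\qquad\text{so that}\qquad\sum_kp_k\tau_k=0 .$$
The *trine box* $\Theta_p$ takes a qubit from Bob and a bit $x$ from Alice. It picks $k$ with probability $p_k$ and measures $\tau_k$ on the qubit, with result $s=\pm1$. Bob receives $(k,s)$. Alice receives $k$ if $x=0$ and $s$ if $x=1$.

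Whatever Bob inputs, $k$ has distribution $(p_k)$ and $s$ is unbiased, so $\Theta_p$ is a correlation. Its index is the reciprocal of the least probability of an output of Alice, namely $\kappa(\Theta_p)=1/p$.

A *protocol*, defined in Section II, uses finite-dimensional entanglement and finitely many correlations, but no communication. Its *error* is half the diamond-norm distance from the target.

**Theorem 1.** *Let $0<p\leq\frac13$ and $1\le\kappa<1/p$. There is an $\varepsilon>0$, depending only on $p$ and $\kappa$, such that every protocol whose correlations all have index at most $\kappa$ simulates $\Theta_p$ with error at least $\varepsilon$.*

The bound does not depend on the number or dimensions of the resources, or on the entanglement. The threshold is optimal, because $\Theta_p$ simulates itself. A finite set of correlations has a largest index, so we obtain:

**Corollary 2.** *For every finite set of correlations there is a trine box that cannot be approximated arbitrarily well using entanglement and copies of members of the set.*

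Nor can a few correlations of large index act as a seed from which more are grown.

**Theorem 3.** *Let $p,\kappa$ be as in Theorem 1. Let $m\geq 1$ and $N\geq0$ be integers, and let $K\geq 1$ satisfy $K^N<p^{-m}$. There is an $\varepsilon>0$, depending only on $p,\kappa,m,N,K$, such that every protocol using $N$ correlations of index at most $K$, and any number of index at most $\kappa$, simulates $\Theta_p^{\otimes m}$ with error at least $\varepsilon$.*

For instance, $m$ copies of $\Theta_p$ cannot be turned into $m+1$ with the help of PR boxes and entanglement. Theorem 1 is the case $m=1$, $N=0$. Both theorems are proved in Section IV.

The trine box has only one quantum wire. Our last theorem shows that it matters that this wire is an input.

**Theorem 4.** *Every bipartite correlation with classical inputs and quantum outputs can be simulated, with arbitrarily small error, by a protocol that uses only PR boxes and ebits.*

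This answers the bipartite mixed-state question of [10] in its approximate form, provided the classical boxes may be interleaved with quantum operations. With Theorem 1 it also answers the question of [9] for adaptive, approximate protocols.

**Corollary 5.** *For each $0<p\le\frac13$ there is an $\varepsilon>0$ such that every protocol whose correlations all have classical inputs, of any size, simulates $\Theta_p$ with error at least $\varepsilon$.*

These two statements are proved in Section V.

The idea behind Theorem 1 is to follow the probability that Alice outputs $k=1$ while Bob calls his resources one by one. This probability is an operator-valued martingale that starts at $p$ and ends at $0$ or $1$. The geometry of the trine confines its spectrum to $\{0,p,1\}$, yet one call can multiply it by at most $\kappa<1/p$.

Forcing a slow process through a forbidden region is an idea familiar from nonlocality without entanglement [13]. The difficulty here is that the number of calls is unbounded and the operators at different times do not commute, so small errors might accumulate. Section III shows that they cannot.

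## II. Networks of quantum no-signalling correlations

### A. Protocols

Alice and Bob share a state $\chi$ and correlations $\Pi_1,\Pi_2,\dots$, finitely many in all. Each party alternates between local quantum operations and calls to their own ends of the $\Pi_l$. Each end is called once; unused ends can be fed a fixed state. The parties may call the correlations in different orders, and each may choose the next one according to earlier measurement results.

If every $\Pi_l$ is a product map, the network is clearly a product map. In general the network is defined by extending this linearly in each $\Pi_l$, as in [1, Section II D]. We may take $\chi$ to be pure.

### B. A protocol from Bob's side

Let $\mathcal A_l,\mathcal B_l$ be the marginals of $\Pi_l$, and let $W_l:B_i\to B_o\mathsf E^{(l)}$ be a minimal Stinespring isometry of $\mathcal B_l$. A dilation of $\Pi_l$ is also a dilation of $\operatorname{Tr}_{A_i}\otimes\mathcal B_l$. By uniqueness of minimal dilations, there is a channel $\mathcal G_l$ from $A_i\mathsf E^{(l)}$ to $A_o$ with
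$$\Pi_l=\mathcal G_l\circ\operatorname{Ad}W_l .$$
This is the structure theorem of [8]. We may therefore evaluate a protocol by letting Bob finish first, using the $W_l$, and then letting Alice run her part, using the $\mathcal G_l$.

We will need that
$$\kappa(\Pi_l)\,\mathcal A_l\otimes\operatorname{Tr}_{\mathsf E^{(l)}}-\mathcal G_l\quad\text{is completely positive.}\tag{1}$$
Indeed, its composition with $\operatorname{Ad}W_l$ is completely positive by the definition of the index. By minimality, the Choi vector of $W_l$ has full Schmidt rank on $\mathsf E^{(l)}$, and (1) follows.

Suppose now that Alice's input and both outputs are classical, as for $\Theta_p^{\otimes m}$. Give Bob an input that is maximally entangled with a reference $\mathsf R$, and purify his operations. His $t$-th call, for $t=1,\dots,n$, is then an isometry
$$U_t=\sum_l(W_l\otimes\mathbb 1)V_l:\ \mathsf B_{t-1}\to\mathsf E_t\otimes\mathsf B_t,\qquad \mathsf E_t=\bigoplus_l\mathsf E^{(l)} .$$
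Here $\mathsf B_t$ is his memory, $l$ ranges over the correlations he might call at this step, and $V_l$ is the Kraus operator for choosing $l$.

Let $\mathsf F_0$ be Alice's share of $\chi$, and set
$$\mathsf F_t=\mathsf F_0\mathsf E_1\cdots\mathsf E_t,\qquad\mathcal K_t=\mathsf R\otimes\mathsf F_t\otimes\mathsf B_t .$$
We treat the $U_t$ as inclusions $\mathcal K_0\subset\mathcal K_1\subset\dots\subset\mathcal K_n$. The state is then a single unit vector $\psi\in\mathcal K_0$.

For a vector $f\in\mathcal K_n$, write $f_t$ for its projection onto $\mathcal K_t$. For an operator $X$ on $\mathcal K_n$, write $X_t$ for its compression to $\mathcal K_t$. In particular $(X\psi)_t=X_t\psi$.

**Proposition 6.** *For each input, Alice's output is described by a POVM on $\mathsf F_n$ whose effects $X$ have the following properties.*

1. *Every $X_t$ acts on $\mathsf F_t$ only.*
2. *If all correlations that Bob might call at step $t$ have index at most $\kappa$, then $X_t\le\kappa\, X_{t-1}\otimes\mathbb 1_{\mathsf E_t}$.*

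**Proof.** For a set $I$ of labels, run Alice's part with $\mathcal G_l$ for $l\in I$ and with $\mathcal A_l$ for $l\notin I$. Let $X^I$ be the resulting effect on $\mathsf F_0\otimes\bigotimes_{l\in I}\mathsf E^{(l)}$. For $l\notin I$ we have
$$W_l^\dagger X^{I\cup\{l\}}W_l=X^I\otimes\mathbb 1,\qquad X^{I\cup\{l\}}\le\kappa(\Pi_l)\,X^I\otimes\mathbb 1 .\tag{2}$$
The equality is no-signalling from Bob to Alice. The inequality follows from (1), because the effect is linear in the map placed in slot $l$ and is positive when that map is completely positive.

Define $X_t$ to be $X^{\{l_1,\dots,l_t\}}$ on the summand of $\mathsf F_t$ labelled $(l_1,\dots,l_t)$, acting as the identity on any repeated occurrence of a label. On the summands that the protocol populates, $X_n$ is Alice's actual effect. By (2) and $\sum_lV_l^\dagger V_l=\mathbb 1$, we get $U_t^\dagger X_tU_t=X_{t-1}$. So the $X_t$ are the compressions of $X_n$, and (2) also gives the second claim. ∎

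Call $X$ an *Alice operator* if every $X_t$ acts on $\mathsf R\mathsf F_t$ only. We then let $X_t$ act on all later spaces too, by tensoring with the identity. This is compatible with the inclusions.

Call $Y$ a *Bob operator* if it acts on $\mathsf B_n$ only. Then $Y_t$ acts on $\mathsf B_t$ only, so on $\mathcal K_t$ it commutes with $X_{t'}$ for every Alice operator $X$ and every $t'\le t$.

### C. What a good simulation implies

In Sections II C to IV we consider a sequence of protocols that simulate $\Theta_p^{\otimes m}$ with error tending to zero. We write $u\approx v$ if $\|u-v\|\to0$ along the sequence. Dimensions, $n$, and any chosen times may vary along the sequence. All operators are uniformly bounded, and auxiliary parameters are fixed before the limit is taken.

Hermitian Alice and Bob operators $X,Y$ are *mirrored* if $X\psi\approx Y\psi$. Projecting onto $\mathcal K_t$ then gives $X_t\psi\approx Y_t\psi$.

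Mirrored pairs come from perfect correlations. Let $X=\sum_a a\,X^{(a)}$ and $Y=\sum_b b\,Y^{(b)}$ be the observables of real-valued POVMs on $\mathsf R\mathsf F_n$ and on $\mathsf B_n$. Operator convexity of the square, applied to the product POVM, gives
$$\|(X-Y)\psi\|^2\le\mathbb E\,(a-b)^2 .\tag{3}$$

Fix a copy $i\in\{1,\dots,m\}$, and let $\tau_k$ act on its reference qubit $\mathsf R_i$. With all of Alice's inputs equal to $0$, define her effects

- $P^{(k)}$ for the event $k_i=k$;
- $J^{(k)}$ for the event that $k_1=\dots=k_{i-1}=1$ and $k_i=k$.

Put $P=P^{(1)}$ and $J=\sum_kJ^{(k)}$. With $x_i=1$ and her other inputs $0$, let $S$ and $S'$ be her observables for $s_i$ and for $s_i\cdot[k_1=\dots=k_{i-1}=1]$.

In the ideal experiment Bob knows all these quantities. Moreover, since $\tau_k$ is real, measuring $\tau_{k_i}$ on $\mathsf R_i$ returns his $s_i$ with certainty. By (3), every member of
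$$\mathcal M=\{P^{(k)},\ \tau_kP^{(k)}:\ k=1,2,3\}$$
has a mirror. For the mirror of $P$ we take Bob's effect $Q$ for $k_i=1$.

For the same reason $S$ and $\sum_k\tau_kP^{(k)}$ have a common mirror, and so do $S'$ and $\sum_k\tau_kJ^{(k)}$. Hence the Alice operators
$$C=S-\sum_k\tau_kP^{(k)},\qquad D=S'-\sum_k\tau_kJ^{(k)}$$
satisfy
$$C\psi\approx0,\qquad D\psi\approx0 .\tag{4}$$

## III. Increments of mirrored operators

Fix times $t_0\le t_1$ and let $\mathcal H=\bigoplus_{t_0<t\le t_1}\mathcal K_t$. For vectors $u_t\in\mathcal K_t$, write
$$d[u_t]=(u_t-u_{t-1})_{t_0<t\le t_1}\in\mathcal H .$$
For an operator $X$ put $X_+=\bigoplus_tX_t$. For an Alice operator also put $X_-=\bigoplus_tX_{t-1}$. If $Y$ is a Bob operator and $X$ an Alice operator, then $Y_+$ commutes with $X_+$ and $X_-$.

A relation $\approx$ in $\mathcal H$ says that the squared errors *summed over all steps* tend to zero. We obtain such relations from the standard orthogonality property of Galerkin approximations.

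**Lemma 7.** *Let $L\ge a>0$ be an operator on $\mathcal K_n$, let $f\in\mathcal K_n$, and put $w=d[L_t^{-1}f_t]$. Then*
$$\langle w|L_+|w\rangle=\langle f_{t_1}|L_{t_1}^{-1}|f_{t_1}\rangle-\langle f_{t_0}|L_{t_0}^{-1}|f_{t_0}\rangle,\qquad\|w\|\le\|f\|/a .$$

**Proof.** In the inner product $\langle\cdot|L|\cdot\rangle$, the vector $L_t^{-1}f_t$ is the orthogonal projection of $L^{-1}f$ onto $\mathcal K_t$. The identity is Pythagoras' theorem for these nested projections. It implies $a\|w\|^2\le\|f\|^2/a$. ∎

Taking $L=\mathbb 1$ gives $\|d[f_t]\|^2=\|f_{t_1}-f_{t_0}\|^2=\|f_{t_1}\|^2-\|f_{t_0}\|^2$.

**Lemma 8.** *Let the Alice operator $L$ and the Bob operator $M$ be mirrored, and both at least a fixed $a>0$. Put $\xi=d[L_t\psi]$. Then*
$$d[L_t^{-1}\psi]\ \approx\ -L_-^{-1}M_+^{-1}\xi\ \approx\ d[M_t^{-1}\psi].\tag{5}$$
*If $C$ is an Alice operator with $C\psi\approx0$, then*
$$C_-L_-^{-1}\xi\approx0 .\tag{6}$$

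**Proof.** Let $\Gamma_t=M_t^{-1}-M_{t-1}^{-1}$, regarded as a map $\mathcal K_{t-1}\to\mathcal K_t$. It does not touch $\mathsf R\mathsf F_{t-1}$, so it commutes with $L_{t-1}$ and $C_{t-1}$. For any vector $f$,
$$\begin{aligned}L_t^{-1}f_t-L_{t-1}^{-1}f_{t-1}&=(L_t^{-1}-L_{t-1}^{-1})f_t+L_{t-1}^{-1}(f_t-f_{t-1}),\\ M_t^{-1}f_t-M_{t-1}^{-1}f_{t-1}&=\Gamma_tf_{t-1}+M_t^{-1}(f_t-f_{t-1}).\end{aligned}$$
Suppose $f\approx0$. By Lemma 7, the left sides and the last terms are $\approx0$ in $\mathcal H$. Therefore
$$\big((L_t^{-1}-L_{t-1}^{-1})f_t\big)_t\approx0,\qquad(\Gamma_tf_{t-1})_t\approx0 .\tag{7}$$

Take $f=(L-M)\psi$. Since $M_t$ commutes with $L_t$ and $L_{t-1}$,
$$(L_t^{-1}-L_{t-1}^{-1})(L_t-M_t)\psi=-L_{t-1}^{-1}(L_t-L_{t-1})\psi-M_t(L_t^{-1}-L_{t-1}^{-1})\psi .$$
With (7), this gives the first relation in (5). Similarly,
$$\Gamma_t(L_{t-1}-M_{t-1})\psi=L_{t-1}\Gamma_t\psi+M_t^{-1}(M_t-M_{t-1})\psi .$$
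As $d[M_t\psi]=\xi-d[f_t]\approx\xi$, this gives the second.

Finally take $f=C\psi$. By (7), $C_-\,d[M_t^{-1}\psi]\approx0$. Insert (5) and multiply by $M_+$, which commutes with $C_-$ and $L_-$, to get (6). ∎

At any single time, if $X,X'$ have mirrors $Y,Y'$ and $C\psi\approx 0$, then
$$C_tX_tX'_t\psi\approx Y'_tY_tC_t\psi\approx0 .\tag{8}$$
The next lemma transfers this relation from $\psi$ to the whole sequence of increments.

**Lemma 9.** *Let $C$ be an Alice operator with $C\psi\approx0$, and let the Alice operators $X^{(1)},X^{(2)},X^{(3)}$ have mirrors. Then*
$$C_-X^{(3)}_-X^{(2)}_-\,d[X_t^{(1)}\psi]\approx0 .$$

**Proof.** First let $X,Y$ be any mirrored pair, and put $\xi=d[X_t\psi]$, which has bounded norm. For every small $\theta>0$, apply (6) to $L=\mathbb 1-\theta X$ and $M=\mathbb 1-\theta Y$. This gives
$$\sum_{j\ge0}\theta^j\,C_-X_-^j\,\xi\approx0 .$$
If the terms of degree below $j$ are $\approx0$, dividing by $\theta^j$ shows $\limsup\|C_-X_-^j\xi\|=O(\theta)$. Since $\theta$ is arbitrary, induction gives
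$$C_-X_-^j\,\xi\approx0\qquad\text{for all }j\geq 0.\tag{9}$$

Now adjoin a four-level register to $\mathsf R$, and an idle one to Bob's memory, in the state $\frac12\sum_{r=0}^3|rr\rangle$. Put $h_r=|r\rangle\langle r-1|+|r-1\rangle\langle r|$, and let $Y^{(r)}$ be a mirror of $X^{(r)}$. Because $h_r$ is real symmetric, the operators
$$X=\sum_{r=1}^3h_r\otimes\mathbb 1\otimes X^{(r)},\qquad Y=\sum_{r=1}^3\mathbb 1\otimes h_r\otimes Y^{(r)}$$
are mirrored. Apply (9) with $j=2$ and take the component along $|3\rangle|0\rangle$. The only product of three $h_r$ that connects $|0\rangle$ to $|3\rangle$ is $h_3h_2h_1$, so this component is half of the claimed vector. ∎

## IV. Indivisibility of the trine boxes

### A. A gap in the spectrum

The geometry of the trine enters only through the next lemma. In it, all operators carry the same subscript, either a time $t$ or "$-$", and $\zeta$ is a vector in the corresponding space.

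**Lemma 10.**

1. *If $Du\zeta\approx0$ for every operator $u$ on $\mathsf R_i$, then $(J^{(1)}-pJ)\zeta\approx0$.*
2. *If $DXX'\zeta\approx0$ for all $X,X'\in\mathcal M$, then $(J^{(1)}-pJ)P(\mathbb 1-P)\zeta\approx0$.*

*Both statements also hold with $C$ in place of $D$ and $P-p$ in place of $J^{(1)}-pJ$.*

**Proof.** The traceless matrix $v=(1-p)\sigma_z$ satisfies $\frac12\operatorname{Tr}v\tau_k=\delta_{k1}-p$. Summing over the four Pauli matrices $u$ on $\mathsf R_i$,
$$\tfrac14\sum_uu\,vD\,u=\tfrac12\operatorname{Tr}_{\mathsf R_i}(vD)=-(J^{(1)}-pJ).$$
This proves the first statement.

For $k=2,3$, the matrices $\mathbb 1,\tau_1,\tau_k,\tau_1\tau_k$ span all operators on a qubit. The hypothesis of the second statement therefore gives $D\,u\,P^{(1)}P^{(k)}\zeta\approx0$ for every $u$. Add the cases $k=2,3$ and apply the first statement. The proof for $C$ is identical. ∎

Write $g(x)=(x-p)\,x\,(1-x)$.

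**Lemma 11.** *At any time $t$,*
$$g(P_t)\psi\approx0,\qquad J^{(1)}_t\psi\approx J_tP_t\psi .\tag{10}$$
*Moreover, $J_0^{(1)}\psi\approx pJ_0\psi$.*

**Proof.** We drop the subscript $t$. By (4), (8) and Lemma 10,
$$g(P)\psi\approx0,\qquad (J^{(1)}-pJ)P(\mathbb 1-P)\psi\approx0.$$
Let $\pi_0,\pi_p,\pi_1$ be the Lagrange polynomials for the nodes $0,p,1$, and put $\psi_a=\pi_a(P)\psi$. Then $\psi=\psi_0+\psi_p+\psi_1$ and $P\psi=p\psi_p+\psi_1$.

The polynomials $x\pi_0$ and $(1-x)\pi_1$ are multiples of $g$, so $P\psi_0\approx0$ and $(\mathbb 1-P)\psi_1\approx0$. The inequalities $0\le J^{(1)}\le P$ and $0\le J-J^{(1)}\le\mathbb 1-P$ now give $J^{(1)}\psi_0\approx0$ and $J^{(1)}\psi_1\approx J\psi_1$. Since $\pi_p$ is a multiple of $x(1-x)$, we also have $J^{(1)}\psi_p\approx pJ\psi_p$. Adding these three relations completes the proof of (10).

At time $0$ Bob still holds his input. For any $u$ on $\mathsf R_i$ we thus have $u\psi=u^{T}\psi$, with $u^T$ acting on $\mathsf B_0$. Hence $D_0u\psi=u^TD_0\psi\approx0$, and the first part of Lemma 10 applies. ∎

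From now on let $\xi=d[P_t\psi]$, so that $\|\xi\|\le1$. The next lemma says that every change of $P_t$ starts from the value $p$.

**Lemma 12.** $P_-\xi\approx p\,\xi$.

**Proof.** Lemmas 9 and 10 give $g(P_-)\xi\approx0$. It remains to exclude the values $0$ and $1$.

Fix $0<\delta\le1$, and let $(L,M)$ be either $(\delta+P,\ \delta+Q)$ or $(\delta+1-P,\ \delta+1-Q)$. Put $w=L_-^{-1}M_+^{-1}\xi$. Using $M_+\le2$, then (5), then Lemma 7 for $M$ and $f=\psi$, we find
$$\tfrac12\|L_-^{-1}\xi\|^2\le\langle w|M_+|w\rangle\le\delta^{-1}+o(1).$$
So $\limsup\|\delta L_-^{-1}\xi\|\le\sqrt{2\delta}$ in both cases. Now take the identity
$$1=\frac\delta{\delta+x}+\frac x{\delta+x}\cdot\frac\delta{\delta+1-x}+\frac{x(1-x)}{(\delta+x)(\delta+1-x)},$$
multiply it by $x-p$, substitute $x=P_-$, and apply it to $\xi$. The last term is $\approx0$, so $\limsup\|(P_--p)\xi\|\le2\sqrt{2\delta}$. Let $\delta\to0$. ∎

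### B. Correlations of small index cannot cross the gap

**Proposition 13.** *Suppose that $P_t\le\kappa P_{t-1}$ for $t_0<t\le t_1$, where $\kappa p<1$. Then $P_{t_1}\psi\approx P_{t_0}\psi$.*

**Proof.** We must show that $\xi\approx0$. Fix $0<\delta\le1$ and put
$$L=\delta+1-P,\qquad M=\delta+1-Q,\qquad w=L_-^{-1}M_+^{-1}\xi,\qquad\Delta=\langle\psi|L_{t_1}^{-1}-L_{t_0}^{-1}|\psi\rangle .$$
At a single time, $(M_t^{-1}-L_t^{-1})\psi=L_t^{-1}M_t^{-1}(L_t-M_t)\psi\approx0$. Hence Lemma 7 and (5) give two expressions for $\Delta$:
$$\Delta\approx\langle w|L_+|w\rangle,\qquad\Delta\approx\langle w|M_+|w\rangle .$$

For the first, note that $P_-$ commutes with $L_-^{-1}M_+^{-1}$, so $P_-w\approx pw$ by Lemma 12. The hypothesis gives $L_+\ge\mathbb 1-\kappa P_-$. Therefore
$$\Delta\ge(1-\kappa p)\|w\|^2-o(1).$$
For the second, Lemma 12 gives $M_+w=L_-^{-1}\xi\approx\xi/(1+\delta-p)$. Therefore
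$$\Delta\le2\|w\|+o(1).$$
Combining the two bounds,
$$\limsup\Delta\le\frac4{1-\kappa p}.\tag{11}$$

We now compute $\Delta$ directly. On $[0,1]$, the function $(\delta+1-x)^{-1}$ differs from its quadratic interpolant at $0,p,1$ by $g$ times a bounded function. By (10), we may replace it by this interpolant in $\Delta$. The leading coefficient of the interpolant is
$$\frac1{\delta(1+\delta)(1+\delta-p)}\ge\frac1{4\delta}.$$
The mean $\langle\psi|P_t|\psi\rangle$ does not depend on $t$, and $\|P_{t_1}\psi\|^2-\|P_{t_0}\psi\|^2=\|\xi\|^2$. Thus $\Delta\ge\|\xi\|^2/(4\delta)-o(1)$.

With (11), this gives $\limsup\|\xi\|^2\le16\delta/(1-\kappa p)$. Let $\delta\to0$. ∎

### C. Proof of Theorems 1 and 3

It suffices to prove Theorem 3. Suppose it fails. Then there is a sequence of admissible protocols with error tending to zero, and the preceding results apply to it. We will deduce that $K^N\ge p^{-m}$.

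Call Bob's $N$ calls to the correlations of index at most $K$ *special*. By inserting calls to trivial one-dimensional correlations, which have index 1, we can make the special calls occur at predetermined steps. They separate $N+1$ *ordinary* intervals $(t_0,t_1]$. By Proposition 6, the hypothesis of Proposition 13 holds on each ordinary interval, for every copy $i$.

Let $G^{(i)}$ be Alice's effect for $k_1=\dots=k_i=1$ when all her inputs are $0$, with $G^{(0)}=\mathbb 1$. In the notation for copy $i$, we have $G^{(i)}=J^{(1)}$ and $G^{(i-1)}=J$. Put $G=G^{(m)}$, and let $\bar G$ be Bob's effect for the same event. By (3), $G$ and $\bar G$ are mirrored. We follow $\|G_t\psi\|^2$ through the protocol.

*At the start.* The last statement of Lemma 11, applied to each copy, gives $G_0\psi\approx p^m\psi$. So $\|G_0\psi\|^2\approx p^{2m}$.

*On an ordinary interval.* We claim that $G^{(i)}_{t_1}\psi\approx G^{(i)}_{t_0}\psi$ for all $i$. This is trivial for $i=0$. If it holds for $i-1$, then (10) and Proposition 13 give
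$$J^{(1)}_{t_1}\psi\approx Q_{t_1}J_{t_1}\psi\approx Q_{t_1}J_{t_0}\psi\approx J_{t_0}P_{t_1}\psi\approx J_{t_0}P_{t_0}\psi\approx J^{(1)}_{t_0}\psi .$$
So $\|G_t\psi\|^2$ changes by $o(1)$ over the whole interval.

*At a special step $t$.* The positive operators $\bar G_t$ and $KG_{t-1}-G_t$ commute. Also $G_{t-1}\psi\in\mathcal K_{t-1}$. Hence
$$\|G_t\psi\|^2\approx\langle\psi|G_t\bar G_t|\psi\rangle\le K\langle\psi|G_{t-1}\bar G_t|\psi\rangle=K\langle\psi|G_{t-1}\bar G_{t-1}|\psi\rangle\approx K\|G_{t-1}\psi\|^2 .$$

*At the end.* Since the error tends to zero, $\|G_n\psi\|^2\approx\langle\psi|G\bar G|\psi\rangle\approx p^m$.

There are $2N+1$ stages, a number that is fixed along the sequence. We conclude that $p^m\le K^Np^{2m}$, which contradicts $K^N<p^{-m}$. ∎

## V. Correlations with classical inputs

We restate the result of this section.

**Theorem 4.** *Every bipartite correlation with classical inputs and quantum outputs can be simulated, with arbitrarily small error, by a protocol that uses only PR boxes and ebits.*

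### A. Computing in escrow

The tools of this subsection are due to van Dam [14] and Broadbent [15]. We include the short arguments.

Let $r=(r_A,r_B)$ be the joint classical record of the parties, including their inputs. Any Boolean function of it can be written as
$$f(r)=\bigoplus_u\,[r_A=u]\,f(u,r_B).$$
Using one PR box for each term, the parties obtain *shares* of $f(r)$. These are bits $\alpha,\beta$ with $\alpha\oplus\beta=f(r)$, where $\alpha$ is uniform and independent of the past.

A quantum register is *in escrow* if Bob holds it, masked by a Pauli operator that is a function of $r$. Alice deposits a register by teleporting it and keeping the measurement results in her record. A bit $f(r)$ is deposited by Bob preparing $|0\rangle$, which is $|f(r)\rangle$ with mask $\sigma_x^{f(r)}$.

**Lemma 14.** *With PR boxes and ebits, the parties can apply to the escrow any unitary that depends on the record, to any accuracy. They can also measure an escrow qubit in such a way that the result is a function of the record.*

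**Proof.** After the control data are deposited, the unitary is a fixed one. It can be approximated by Clifford gates and $T=\operatorname{diag}(1,e^{i\pi/4})$.

A Clifford gate merely changes the mask. A $T$ gate on a qubit with mask $\sigma_x^a\sigma_z^b$ leaves an unwanted factor $T^{2a}$. To remove it, the parties compute shares $\alpha,\beta$ of $a$. Bob applies $T^{2\beta}$ and teleports the qubit to Alice. She applies $T^{2\alpha}$ and teleports it back. Neither sends any measurement result. Since $T^2$ is Clifford, $T^4=\sigma_z$, and $a+\alpha+\beta$ is even, the net effect is a Pauli mask determined by the record.

To measure a qubit, Bob measures it in the computational basis. The true result is his result corrected by the mask. All other outcomes added to the record have probabilities independent of the unmasked state, and they leave that state unchanged. ∎

### B. Proof of Theorem 4

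The target is a family of states $\rho=\rho^{xy}_{AB}$, where the marginal $\rho_A$ depends only on $x$ and $\rho_B$ only on $y$. Let $\lambda>0$ be the reciprocal of its index, so that $\lambda\rho\le\rho_A\otimes\rho_B$ for all inputs. As in Forster and Wolf's classical construction [6], we iterate a step that preserves correct pairs and sometimes repairs incorrect ones.

We first treat the escrow operations as exact. By the *history* we mean the inputs together with the bits $z,\alpha,\beta$ produced below. We construct protocols of levels $j=0,1,\dots$ that output registers $A,B$ and have two properties. Given the history, the state of $A$, $B$ and the unmasked escrow is pure. Its marginal on $AB$ is either $\rho$ (the pair is *good*) or $\rho_A\otimes\rho_B$ (the pair is *blank*). Let $q_j$ be the probability that the pair is good.

At level $0$, each party prepares a purification of their own marginal and deposits the purifying system. The pair is blank, so $q_0=0$.

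At level $j+1$, the parties run level $j$ twice, obtaining pairs $A_1B_1$ and $A_2B_2$. They then proceed as follows.

1. They measure a bit $z$ in escrow. If either pair is good, they measure a fresh qubit $|0\rangle$, so $z=0$. If both pairs are blank, the state of the four registers is the sum of the positive operators
$$\omega_1=\lambda\,\rho_{A_1B_2}\otimes\rho_{A_2}\otimes\rho_{B_1},\qquad\omega_0=(\rho_A\otimes\rho_B-\lambda\rho)_{A_1B_2}\otimes\rho_{A_2}\otimes\rho_{B_1}.$$
The escrow holds a purification of this sum. By uniqueness of purifications, a unitary on the escrow and ancillas turns the global state into $|0\rangle|\phi_0\rangle+|1\rangle|\phi_1\rangle$, where $\phi_z$ purifies $\omega_z$. The parties apply this unitary and measure the first qubit.

2. They compute shares $\alpha,\beta$ of $z$. Alice keeps $A_{1+\alpha}$ and Bob keeps $B_{1+\beta}$.

3. They deposit the other two registers. This restores the purity property.

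If $z=0$, they keep one of the two original pairs, chosen uniformly, and that pair has the same state as before. This holds also when both pairs were blank, because $\rho_A\otimes\rho_B-\lambda\rho$ has marginals proportional to $\rho_A$ and $\rho_B$. If $z=1$, they keep the good pair $A_1B_2$ or the blank pair $A_2B_1$, with equal probability. Hence
$$q_{j+1}=q_j+\tfrac\lambda2(1-q_j)^2 .$$
It follows that $(1-q_{j+1})^{-1}\ge(1-q_j)^{-1}+\lambda/2$, and so
$$1-q_j\le\frac2{2+\lambda j}$$
for all inputs.

Choose $j$ large. The protocol then involves finitely many controlled unitaries, whose controls are parts of the history. By Lemma 14 they can be implemented with arbitrarily small total error. ∎

**Proof of Corollary 5.** Consider a protocol whose correlations all have classical inputs. Replace each of them by a simulation from Theorem 4. Each party runs their half of that simulation at the point where they would have called the correlation. The result is a protocol that uses only PR boxes and entanglement.

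The original network is multilinear, hence continuous, in its finitely many resources. So the replacement changes the error by as little as we like. Since the PR box has index $2<1/p$, the constant $\varepsilon(p,2)$ of Theorem 1 also bounds the error of the original protocol from below. ∎

## VI. Conclusion and open problems

With entanglement free and arbitrarily small errors allowed, the PR box is a unit for all bipartite no-signalling correlations with classical inputs. One input qubit destroys this picture. The trine boxes are indivisible at every index from 3 upwards, so no set of correlations of bounded index, and in particular no finite set, generates the whole class. Theorem 3 adds that their max-information must be supplied in full by correlations of large index.

These results concern the simulation of the correlations themselves. They do not exclude that a fixed resource suffices for a particular task, such as attaining a capacity.

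Several questions remain.

First, our constants $\varepsilon$ come from an argument by contradiction, and we have not computed them. What is the best approximation to $\Theta_{1/3}$ by PR boxes and entanglement? Are there correlations for which the best error is close to 1?

Second, the trine boxes show that the index is unbounded even in fixed dimension. Theorem 1 therefore leaves open whether some infinite family of correlations of bounded dimension is universal.

Third, PR boxes reduce the communication complexity of every Boolean function to one bit [14]. How much communication does $\Theta_p^{\otimes m}$ need when PR boxes and entanglement are free? Theorem 3 suggests linear growth in $m$, but our proof does not cover signalling resources.
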